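# A SHORT PROOF OF CONVERGENCE FOR TWO INERTIAL RELAXED GRADIENT CQ ALGORITHMS ON THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Jiang proved weak convergence of an inertial relaxed gradient CQ algorithm for the split equality problem in Hilbert spaces, and strong convergence of its viscosity version. We give a short proof of both results in their setting: the problem is solvable, and the constraints are sublevel sets of convex functions whose subdifferentials are bounded on bounded sets. All their parameter choices are covered. After one shared lemma, each theorem follows from a single inequality for the unsquared distance to a solution, with no auxiliary lemma on real sequences. The strong limit solves a variational inequality in the product space. It also solves the componentwise system in the original statement whenever that system is solvable, and an example shows that this proviso is necessary.

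**Keywords** Split equality problem, relaxed CQ algorithm, inertia, viscosity approximation, weak and strong convergence.

**MSC(2010)** 47H09, 47H10, 47J25.

## 1. Introduction

Consider real Hilbert spaces $E_1,E_2,E_3$, bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$, and closed convex sets $C\subset E_1$ and $Q\subset E_2$. Moudafi's split equality problem (SEP) [11] asks for a point of

$$\Omega=\{(x,y)\in C\times Q\mid Ax=By\}.\tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [5], for which Byrne [4] designed the CQ algorithm. Yang [17] replaced the constraint sets in that algorithm by half-spaces. López et al. [9] introduced a step size that needs no operator norm, and Kesornprom et al. [8] used two gradient steps per iteration.

Wang, Li and Jiang [16] applied these devices to the SEP and added inertia. Their first algorithm converges weakly [16, Theorem 3.1]. Their second, which includes a viscosity step [10], converges strongly [16, Theorem 4.1]. The proofs contain 69 numbered formulas. They also quote three convergence lemmas, which go back to Alvarez and Attouch [1], Opial [12], and He and Yang [7].

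We know of no other proof for these two algorithms, but there are general treatments of the viscosity step, such as that of Aoyama and Kohsaka [2]. The shortest one we know, and the closest to ours, is in Sulaver [14, Lemmas 2.1 and 2.2]. It uses one recursion for boundedness, a second for the squared distance, and a scalar lemma. It also assumes that the step preceding the viscosity step never increases the distance to a solution, which inertia can violate.

Our simplification is to take the inner product of the iteration with the *unit* vector pointing from the solution to the new iterate. The resulting inequality (4.3) gives both boundedness and convergence, and inertia enters it as one additive term. Unsquared distances also remove the second-order recursion from the weak theorem.

The other ingredients are known. The product space form of the SEP appears in [13], and the gradient estimate follows [9]. Lemma 3.1 verifies a form of the strong quasinonexpansiveness used in [2]. The weak convergence proof is a quasi-Fejér argument [6] ending with Opial's argument [12], which we include. In the strong convergence proof, we keep the descent term in the recursion and truncate by a positive part. Both devices are used in [14], and to our recollection the first occurs earlier in [15].

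## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_K$ for the metric projection onto $K$, and $[t]_+=\max\{t,0\}$.

**Definition 2.1.** A self-map $h$ of a Hilbert space is a *$\kappa$-contraction* if $0\le\kappa<1$ and $\|h(u)-h(v)\|\le\kappa\|u-v\|$ for all $u,v$.

**Definition 2.2.** For a convex function $\lambda$, the set $\partial\lambda(x)$ consists of all $\xi$ such that $\lambda(u)\ge\lambda(x)+\langle\xi,u-x\rangle$ for every $u$.

Apart from Banach's contraction principle, we use only the following textbook facts about real Hilbert spaces [3].

- Every bounded sequence has a weakly convergent subsequence.
- Every lower semicontinuous convex function is weakly lower semicontinuous.
- If $K$ is nonempty, closed and convex, then $P_K$ is nonexpansive, and $P_Ku$ is the unique $s\in K$ with $\langle u-s,k-s\rangle\le0$ for all $k\in K$. Consequently,

$$\|P_Ku-k\|^2+\|P_Ku-u\|^2\le\|u-k\|^2,\qquad k\in K.\tag{2.1}$$

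## 3. Weak convergence theorem

The following assumptions hold from now on.

**(A1)** $\Omega\ne\emptyset$, $C=\{\lambda\le0\}$ and $Q=\{\delta\le0\}$. Here $\lambda:E_1\to\mathbb R$ and $\delta:E_2\to\mathbb R$ are convex and lower semicontinuous, and $\partial\lambda$, $\partial\delta$ are bounded on bounded sets.

**(A2)** $\alpha_n\ge0$, $0<\theta_n<1$, $0<\rho_n<4$ and $\inf_n\rho_n(4-\rho_n)>0$.

Assumption (A1) is not listed in the theorems of [16], but it is used there: see the first line of the proof of Theorem 3.1 and formulas (3.31)–(3.33) of that paper.

On $E=E_1\times E_2$, put $T(x,y)=Ax-By$ and $f(W)=\frac12\|TW\|^2$, so that $\nabla f=T^*T$. Define

$$t_n(W)=\frac{\rho_nf(W)}{\|\nabla f(W)\|^2+\theta_n},\qquad G_nW=W-t_n(W)\nabla f(W).$$

Given points $X_n=(x_n,y_n)$, choose $\xi_n\in\partial\lambda(x_n)$ and $\zeta_n\in\partial\delta(y_n)$, and let

$$C_n=\{x\mid\lambda(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad Q_n=\{y\mid\delta(y_n)\le\langle\zeta_n,y_n-y\rangle\}.$$

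Definition 2.2 gives $\Omega\subset C_n\times Q_n$. Set

$$Z_n=X_n+\alpha_n(X_n-X_{n-1}),\quad V_n=G_nZ_n,\quad R_n=G_nV_n,\quad S_n=P_{C_n\times Q_n}R_n,\tag{3.1}$$

and let $\omega_n=\alpha_n\|X_n-X_{n-1}\|=\|Z_n-X_n\|$.

**Algorithm 3.1.** The first algorithm of Wang, Li and Jiang

*Initialization:* Take any $X_0,X_1\in E$.

*Iterative step:* Compute (3.1) and set $X_{n+1}=S_n$.

This is [16, Algorithm 3.1]. In the notation used there, $Z_n=(z_n,w_n)$, $V_n=(v_n,u_n)$, $\tau_n=t_n(Z_n)$ and $\varphi_n=t_n(V_n)$. We keep the last two symbols.

**Theorem 3.1.** *Assume (A1), (A2) and $\sum_n\omega_n<\infty$. Then the sequence $\{X_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

The rule for $\alpha_n$ in [16, Theorem 3.1] bounds both $\alpha_n\|x_n-x_{n-1}\|$ and $\alpha_n\|y_n-y_{n-1}\|$ by a summable $\epsilon_n$. Thus $\omega_n\le\sqrt2\,\epsilon_n$, and that theorem is included.

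The next lemma serves both algorithms.

**Lemma 3.1.** *Assume (A1) and (A2). Apply (3.1) to any sequence $\{X_n\}\subset E$, fix $p\in\Omega$, and put $d_n=\|Z_n-p\|-\|S_n-p\|$.*

*(i) $d_n\ge0$ for all $n$.*

*(ii) Let $\{X_n\}$ be bounded and $\omega_n\to0$. If $d_n\to0$ and $X_n\rightharpoonup\bar X$ along a subsequence, then $S_n\rightharpoonup\bar X$ along it, and $\bar X\in\Omega$.*

**Proof.** By the definition of $t_n$,

$$\|G_nW-W\|^2\le\rho_nt_n(W)f(W).\tag{3.2}$$

Since $Tp=0$, we have $\langle\nabla f(W),W-p\rangle=2f(W)$. Expanding the square therefore gives

$$\|G_nW-p\|^2\le\|W-p\|^2-(4-\rho_n)t_n(W)f(W).$$

Use this at $Z_n$ and $V_n$, and then use (2.1) at $R_n$:

$$(4-\rho_n)\big[\tau_nf(Z_n)+\varphi_nf(V_n)\big]+\|S_n-R_n\|^2\le\|Z_n-p\|^2-\|S_n-p\|^2.\tag{3.3}$$

This proves (i).

For (ii), take all limits along the subsequence. The right side of (3.3) is at most $2d_n\|Z_n-p\|\to0$. By (A2), both $\rho_n$ and $4-\rho_n$ are bounded away from zero. Hence $\tau_nf(Z_n)$, $\varphi_nf(V_n)$ and $S_n-R_n$ tend to zero. By (3.2) and $\omega_n\to0$, the lengths of all four steps in (3.1) tend to zero. So $S_n-X_n\to0$, and $Z_n,S_n\rightharpoonup\bar X$.

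The inclusion $S_n\in C_n\times Q_n$, assumption (A1) and the definition of $\tau_n$ now give

$$\lambda(x_n)\le\|\xi_n\|\|X_n-S_n\|\to0,\qquad\delta(y_n)\le\|\zeta_n\|\|X_n-S_n\|\to0,$$

$$\rho_nf(Z_n)^2=\tau_nf(Z_n)\big(\|T^*TZ_n\|^2+\theta_n\big)\to0.$$

Weak lower semicontinuity of $\lambda$, $\delta$ and $f$ yields $\bar X\in\Omega$. □

**Proof of Theorem 3.1.** For each $p\in\Omega$,

$$\|X_{n+1}-p\|+d_n=\|Z_n-p\|\le\|X_n-p\|+\omega_n.\tag{3.4}$$

Thus $\|X_n-p\|+\sum_{k\ge n}\omega_k$ is nonincreasing. It follows that $\|X_n-p\|$ converges, and then that $d_n\to0$. So $\{X_n\}$ is bounded, and by Lemma 3.1 its weak cluster points lie in $\Omega$.

If $p,q$ are two such points, then $\|X_n-p\|^2-\|X_n-q\|^2$ converges, and hence so does $\langle X_n,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. Therefore $\{X_n\}$ converges weakly. □

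## 4. Strong convergence theorem

Let $h:E\to E$ be a $\kappa$-contraction and let $\beta_n\in(0,1)$.

**Algorithm 4.1.** The second algorithm of Wang, Li and Jiang

*Initialization:* Take any $X_0,X_1\in E$.

*Iterative step:* Compute (3.1) and set $X_{n+1}=\beta_nh(X_n)+(1-\beta_n)S_n$.

Algorithm 4.1 of [16] is the case in which $h$ acts on each coordinate separately.

**Theorem 4.1.** *Assume (A1), (A2), $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\omega_n/\beta_n\to0$. Then the sequence $\{X_n\}$ of Algorithm 4.1 converges strongly to the unique $p\in\Omega$ satisfying*

$$\langle p-h(p),W-p\rangle\ge0,\qquad\forall W\in\Omega.\tag{4.1}$$

*In particular, suppose that $h(x,y)=(h_1(x),h_2(y))$ and that $(x^0,y^0)\in\Omega$ satisfies*

$$\langle x^0-h_1(x^0),x-x^0\rangle\ge0,\quad\langle y^0-h_2(y^0),y-y^0\rangle\ge0,\qquad\forall(x,y)\in\Omega.\tag{4.2}$$

*Then $(x^0,y^0)$ is the only such point, and $X_n\to(x^0,y^0)$.*

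The rule for $\alpha_n$ in [16, Theorem 4.1] gives $\omega_n\le\epsilon_n=o(\beta_n)$, so its hypotheses imply ours. That theorem describes the limit by (4.2), and its proof takes a solution of (4.2) for granted (see (4.34) there). Example 5.1 shows that none need exist.

**Proof.** The set $\Omega$ is nonempty, closed and convex, and (4.1) says that $p=P_\Omega h(p)$. Banach's principle gives exactly one such $p$. Adding the two inequalities in (4.2) gives (4.1), so it remains to prove $X_n\to p$.

Put $g=h(p)-p$, $r_n=\|X_n-p\|$ and $\gamma_n=(1-\kappa)\beta_n$, and let $d_n\ge0$ be as in Lemma 3.1. Let $e_n=(X_{n+1}-p)/r_{n+1}$, with $e_n=0$ if $r_{n+1}=0$. Take the inner product of

$$X_{n+1}-p=(1-\beta_n)(S_n-p)+\beta_n\big(h(X_n)-h(p)\big)+\beta_ng$$

with $e_n$. Since $\|S_n-p\|\le r_n+\omega_n-d_n$, we get

$$r_{n+1}+(1-\beta_n)d_n\le(1-\gamma_n)r_n+\beta_n\langle g,e_n\rangle+\omega_n.\tag{4.3}$$

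The last two terms total at most $M\gamma_n$ for some constant $M$, so $r_{n+1}\le\max\{r_n,M\}$. Hence $\{X_n\}$, $\{h(X_n)\}$ and $\{S_n\}$ are bounded, and $X_{n+1}-S_n=\beta_n(h(X_n)-S_n)\to0$.

Suppose that $\limsup_nr_n>\eta>0$. Then the set

$$J=\{n\mid r_{n+1}-\eta>(1-\gamma_n)[r_n-\eta]_+\}$$

is infinite. Otherwise $[r_{n+1}-\eta]_+\le(1-\gamma_n)[r_n-\eta]_+$ for all large $n$, and $\sum_n\gamma_n=\infty$ forces $[r_n-\eta]_+\to0$.

For $n\in J$ we have $r_{n+1}>\eta$ and $r_{n+1}>(1-\gamma_n)r_n+\gamma_n\eta$. So (4.3) gives

$$\gamma_n\eta+(1-\beta_n)d_n<\beta_n\langle g,e_n\rangle+\omega_n.\tag{4.4}$$

The right side tends to zero, so $d_n\to0$ along $J$. Dividing (4.4) by $\beta_n$ shows that $\langle g,e_n\rangle\ge(1-\kappa)\eta/2$ for large $n\in J$. For these $n$,

$$\langle g,X_{n+1}-p\rangle=r_{n+1}\langle g,e_n\rangle\ge(1-\kappa)\eta^2/2.$$

Choose a subsequence of $J$ along which $X_n\rightharpoonup\bar X$. By Lemma 3.1, $\bar X\in\Omega$ and $S_n\rightharpoonup\bar X$, so also $X_{n+1}\rightharpoonup\bar X$. Thus $\langle g,\bar X-p\rangle>0$, contradicting (4.1). Hence $r_n\to0$. □

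## 5. An example

**Example 5.1.** Take $E_1=E_2=E_3=\mathbb R$, $A=I$, $B=-I$, $\lambda=\delta\equiv-1$ and $h_1=h_2\equiv1$. Then $\Omega=\{(t,-t)\mid t\in\mathbb R\}$. All hypotheses of [16, Theorem 4.1] hold with $\alpha_n=0$, $\rho_n=2$, $\theta_n=\beta_n=1/(n+1)$ and $\epsilon_n=\beta_n^2$.

Each coordinate takes every real value on $\Omega$, so (4.2) forces $x^0=y^0=1$. Since $(1,1)\notin\Omega$, the system has no solution. By Theorem 4.1 the iterates nevertheless converge, to $P_\Omega(1,1)=(0,0)$. In general, therefore, the limit must be described by (4.1).

## 6. Conclusions

Under (A1) and (A2), the argument compares with that of [16] as follows.

1) Estimate (3.3) and Lemma 3.1 handle both variables and both algorithms at once.

2) For weak convergence, the triangle inequality (3.4) replaces the second-order inertial recursion and the Alvarez–Attouch lemma.

3) For strong convergence, (4.3) replaces three recursions, namely (4.4), (4.12) and (4.15) of [16], and the He–Yang lemma is not needed.

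4) The conditions $\theta_n\to0$ and $\alpha_n\le\alpha$ of [16] can be dropped, as can its bounds on $\alpha_n\|x_n-x_{n-1}\|^2$ and $\alpha_n\|y_n-y_{n-1}\|^2$. The inertial terms need only satisfy $\sum_n\omega_n<\infty$ in Theorem 3.1 and $\omega_n=o(\beta_n)$ in Theorem 4.1.
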